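# Normalization and surround suppression in spatially extended supralinear networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The stabilized supralinear network is a circuit model of normalization and surround suppression in sensory cortex. In spatially extended networks, the evidence that it produces these effects has come from simulation, linearization and a heuristic reduction to two populations. We prove them for steady states of networks with a continuous connectivity kernel on a compact domain and nonnegative input.

For an open and dense set of kernels, with any number of cell types and with powers that may vary between cells, total activity is fixed up to constants by one explicit function of the stimulus. For strong stimuli this function grows as the maximum of the input, not as its sum. Under Dale's law with nowhere vanishing inhibition, the law holds together with a proportional suppression of every excitatory cell if and only if the kernel satisfies a generalization of the two-population condition $\operatorname{Det}J>0$. If such a network has a single power $n$, is silent without input, and facilitates weak narrow stimuli, its summation field in $d$ dimensions shrinks with contrast $c$ as $c^{-n/d}$.

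For ring models with one positive definite kernel, in an explicit parameter range, we derive a two-population reduction that is exact for narrow stimuli. We use it to prove that two narrow stimuli of equal contrast pass from supralinear to sublinear summation at every excitatory cell. We also find the ring model's strong-input limit for stimuli of fixed width.

## 1 Introduction

Cortical responses to simultaneous stimuli are often far smaller than the sum of the separate responses, a property called normalization (Carandini & Heeger, 2012). Enlarging a stimulus beyond a preferred size, the summation field, suppresses the response, and that size falls as contrast rises (Sceniak et al., 1999). Ahmadian, Rubin and Miller (2013), hereafter ARM, proposed that both effects arise when inhibition stabilizes a network of neurons with supralinear input-output functions. This is the stabilized supralinear network (SSN).

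ARM analyzed one excitatory ($E$) and one inhibitory ($I$) population in detail. For larger networks they gave a scaling argument and a reduction to two populations, based on assumptions that they noted are not true in general. They asked whether precise results are possible in higher dimensions, and what happens when the power varies between cells. Spatial SSNs have since been studied by simulation and approximation (Rubin et al., 2015; Ahmadian & Miller, 2021; Obeid & Miller, 2025; see also Persi et al., 2011), while the exact results of Kraynyukova and Tchumatchenko (2018) concern two populations. To our knowledge, neither effect has been proved for a general class of spatial SSNs.

Here we give such proofs, for continuous connectivity kernels and nonnegative input. Section 3 shows that generic kernels obey a common normalization law for total activity (Theorem 1). It then characterizes the $E$/$I$ networks in which the law extends to each excitatory cell (Theorem 2). For those networks it finds the exponent with which the summation field shrinks, assuming a single power, silence at rest and weak-input facilitation (Theorem 3).

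Sections 4 and 5 treat ring models with one positive definite kernel. For narrow stimuli of equal contrast, we prove the transition to sublinear summation in a parameter range containing the two examples that ARM single out as candidates for cortex (Theorem 4). For stimuli of fixed width we find the strong-input limit (Theorem 5).

The results support ARM's account but change some of its scaling. A narrow stimulus recruits cells that it does not drive directly. Because the input-output function is supralinear, those cells cannot remain strongly excited, and this constraint limits the recurrent input everywhere. The heuristic reduction omits it.

## 2 Setup: Equations for the Spatially Extended Network

A cell is a point $x$ of a compact metric space $S$, recording its type, position and preferences. Cells are distributed according to a finite measure $dx$ that is positive on nonempty open sets. Rates obey

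$$\tau(x)\frac{\partial r}{\partial t}=-r+f(h+u),\qquad u(x)=Wr(x)=\int W(x,y)r(y)\,dy,\qquad f(v)=k(x)[v]_+^{n(x)}. \tag{1}$$

The kernel $W$ is continuous. The measurable functions $k$ and $n$ are bounded, with $\inf k>0$ and $n_-=\inf n>1$. A *stimulus* is a bounded measurable $h\ge0$. A *steady state* is a bounded measurable $r$ with $r=f(h+u)$ everywhere.

We write $v=h+u$ for the net input, $A=\int r$ for the total activity, and $B=\max(1,\|W\|_\infty)$. The notation $a\asymp b$ means that $a/b$ lies between two positive constants.

The *normalization pool* $\Theta(h)$ is the unique nonnegative solution of

$$\Theta=\int f(h-\Theta)\,dx. \tag{2}$$

It is the total activity of the uniform inhibitory network $W\equiv-1$. Clearly $\Theta\le\min(\|h\|_\infty,\int f(h))$. Since $f$ is supralinear, $\Theta(ch)/c\to\|h\|_\infty$ as $c\to\infty$, where the norm is the essential supremum.

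We use three properties of a network.

- It is *nondegenerate* if no probability measure $\mu$ has $W\mu\le0$ everywhere and $\int W\mu\,d\mu=0$. This is the continuum form of the $R_0$ condition of complementarity theory (Cottle et al., 1992).
- It is *quiescent* if $r=0$ is its only steady state for $h=0$.
- It is a *Dale network* if $S$ is the disjoint union of nonempty compact sets $S_E,S_I$, with $W(x,y)\ge0$ for $y\in S_E$ and $W(x,y)<0$ for $y\in S_I$.

A Dale network is *feedback dominated* if, for every nonzero measure $\mu\ge0$,

$$W\mu\le0\text{ on }S_I\quad\Longrightarrow\quad W\mu<0\text{ on }S_E. \tag{3}$$

That is, activity that excites no inhibitory cell must inhibit every excitatory cell. Whatever the shapes of the four blocks of $W$, this holds if

$$\min|W_{EI}|\cdot\min W_{IE}>\max W_{EE}\cdot\max|W_{II}|.$$

The *ring model* has one $E$ and one $I$ cell at each point of $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, constant $k$ and $n$, and

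$$\begin{pmatrix}u_E\\u_I\end{pmatrix}=J\begin{pmatrix}Kr_E\\Kr_I\end{pmatrix},\qquad J=\begin{pmatrix}J_{EE}&-J_{EI}\\J_{IE}&-J_{II}\end{pmatrix}.$$

Here $K$ is convolution with a continuous, even, strictly positive function, and all $J_{XY}>0$. A stimulus $h$ on $\mathbb T^d$ gives input $g_Xh$ to type $X$, with $g_X>0$. Following ARM, put

$$D=\operatorname{Det}J,\qquad\Omega_E=J_{II}g_E-J_{EI}g_I,\qquad\Omega_I=J_{IE}g_E-J_{EE}g_I.$$

Then

$$J_{EI}u_I-J_{II}u_E=DKr_E,\qquad J_{EI}v_I-J_{II}v_E=DKr_E-\Omega_Eh. \tag{4}$$

The first identity shows that the ring model is feedback dominated if $D>0$. If $D\le0$, the measure $(J_{II},J_{IE})\delta_0$ violates (3). Thus (3) generalizes ARM's determinant condition.

## 3 Scaling Theorems

In this section we impose no symmetry on $W$. We first treat total activity, then individual excitatory cells, and then weak input. Combining the results gives surround suppression.

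### 3.1 Scaling for strong input

The following lemma is a rigorous form of ARM's cancellation argument.

**Lemma 1.** *Let $r_j$ be steady states for stimuli $h_j$, and let $s_j\to\infty$ with $A_j/s_j$ bounded. Along a subsequence, $r_j\,dx/s_j$ converges weakly to a measure $\mu$, and $u_j/s_j\to V=W\mu$ uniformly. Moreover:*

1. *$V\le0$.*
2. *If $\Theta(h_j)/s_j\to0$, then $\mu\{V<0\}=0$.*
3. *If $h_j/s_j$ converges uniformly to a continuous $H$, then $V+H\le0$ and $\mu\{V+H<0\}=0$.*

*Proof.* Convergence follows from weak compactness and the uniform continuity of $W$. If $V>0$ somewhere, then $v_j\ge\delta s_j$ on a fixed open set for large $j$. Hence $A_j\ge\text{const}\cdot s_j^{n_-}$, a contradiction.

For part 2, on the open set $U=\{V<-\delta\}$ we eventually have $u_j\le-\Theta(h_j)$. So $\int_Ur_j\le\Theta(h_j)=o(s_j)$, and $\mu(U)=0$.

For part 3, apply the first argument to $V+H$, and note that $r_j$ eventually vanishes on $\{V+H<-\delta\}$. ∎

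**Theorem 1 (normalization is generic).** *The nondegenerate kernels form an open dense subset of $C(S\times S)$. For each of them there is a constant $C$ such that every steady state for every stimulus satisfies*

$$\Theta(h)/B\le A\le C\,(1+\Theta(h)). \tag{5}$$

*Proof.* We have $u\ge-BA$. If $BA<\Theta$, then $A\ge\int f(h-\Theta)=\Theta$, which is impossible. If the upper bound failed, there would be steady states with $A_j/(1+\Theta(h_j))\to\infty$. Lemma 1 with $s_j=A_j$ would then give a probability measure excluded by nondegeneracy.

The degenerate kernels form a closed set, by weak compactness. For density, take a maximal $\delta$-separated set $\{x_i\}$, and let $\chi_i(x)$ be the partition of unity proportional to $[\delta-\operatorname{dist}(x,x_i)]_+$. Then $\chi_i(x_j)=\delta_{ij}$. Choose a matrix $w$ close to $(W(x_i,x_j))$ with no vanishing principal minor. The kernel

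$$W'(x,y)=\sum_{i,j}w_{ij}\chi_i(x)\chi_j(y)$$

is close to $W$ for small $\delta$. If $\mu$ showed $W'$ to be degenerate, the nonzero vector $z_i=\int\chi_i\,d\mu$ would satisfy $z\ge0$, $wz\le0$ and $z\cdot wz=0$. The principal submatrix of $w$ on the support of $z$ would then be singular. ∎

To express this as a statement about summation, fix nonzero stimuli $h_1,\dots,h_M$. Define the summation weight

$$w(c)=\frac{A(c\sum_jh_j)}{\sum_jA(ch_j)},$$

using any choice of steady states. For all sufficiently large $c$, Eq. (5) gives

$$w(c)\asymp\frac{\|\sum_jh_j\|_\infty}{\sum_j\|h_j\|_\infty}, \tag{6}$$

with constants independent of the stimuli and of $M$. Disjoint stimuli of equal height therefore have $w\asymp1/M$. Their joint response is of the order of the average of the separate responses.

Theorem 1 also recovers the form of the normalization equation. Let $k$ and $n$ be constant, and let $h$ equal $c$ on a set of measure $a$ and zero elsewhere. Then $\Theta=ka(c-\Theta)^n$, so

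$$\frac{\Theta}{a}\asymp\frac{kc^n}{1+ka\,c^{n-1}}.$$

### 3.2 When does every excitatory cell normalize?

Theorem 1 does not assert that steady states exist, and it concerns only their total activity. Feedback dominance settles both points.

**Theorem 2.** *A Dale network is feedback dominated if and only if there is a constant $C$ such that, whenever $\Theta(h)\ge C$, every steady state has $A\le C\Theta(h)$ and*

$$-C\,\Theta(h)\le u(x)\le-\Theta(h)/C\qquad\text{for all }x\in S_E. \tag{7}$$

*In that case the network is nondegenerate and has a steady state for every stimulus.*

Thus, once the pool is large, each excitatory rate has the form $f(h(x)-\gamma(x)\Theta(h))$, where $\gamma$ stays between two constants independent of the stimulus.

*Proof.* Assume (3). A degenerate measure $\mu$ would have $W\mu=0$ on its support and $W\mu<0$ on $S_E$. It would therefore live on $S_I$, forcing $W\mu<0$ everywhere, a contradiction. So Theorem 1 applies.

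If $\Theta(h_j)\to\infty$, then $A_j\to\infty$. Lemma 1 with $s_j=A_j$, together with (3), shows that $\limsup_j\max_{S_E}u_j/A_j<0$. As this holds for every such sequence, $u\le-\delta A$ on $S_E$ once $\Theta$ is large. Together with $u\ge-BA$ and (5), this proves (7).

For existence, fix $h$ and $L>0$. Given a continuous $u\le BL$, form $f(h+u)$. If its excitatory mass exceeds $L$, scale its excitatory part down to mass $L$. Call the result $\rho(u)$. The map $u\mapsto W\rho(u)$ is continuous, preserves $\{u\le BL\}$, and has bounded equicontinuous range. Schauder's theorem gives a fixed point.

If no scaling occurs at this fixed point, it is a steady state. Suppose scaling occurs for every $L$. Divide $\rho$ by its total mass and let $L\to\infty$. The argument of Lemma 1, applied on $S_I$, gives a limit with $W\mu\le0$ there. By (3), $h+u<0$ on $S_E$ for some large $L$, so the excitatory mass is zero rather than $L$. This contradiction proves existence.

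Conversely, suppose a probability measure $\mu$ has $W\mu\le0$ on $S_I$ and $\max_{S_E}W\mu\ge0$. Choose a bounded probability density $\rho_0$ with $\|W\rho_0-W\mu\|_\infty\le\epsilon$. Put $\rho=\rho_0+t\mathbf 1_{S_I}$, where $t\ge0$ is least such that $W\rho\le0$. Either $W\rho$ vanishes at an excitatory cell, or $t=O(\epsilon)$. In both cases $\max_{S_E}W\rho\ge-O(\epsilon)$.

Now $r=L\rho$ is a steady state for the stimulus $h=(r/k)^{1/n}-Wr\ge0$, and $\Theta(h)\to\infty$ as $L\to\infty$. It has $\max_{S_E}u\ge-O(\epsilon)A$. The asserted bounds would give $u\le-A/C^2$ on $S_E$, which fails for small $\epsilon$. ∎

### 3.3 Scaling for weak input

**Lemma 2.** *In a nondegenerate quiescent network, as $F=\int f(h)\to0$, all steady states satisfy $\int|r-f(h)|=o(F)$. Hence $u=Wf(h)+o(F)$ uniformly.*

*Proof.* For each $\epsilon>0$ there is $C_\epsilon$ such that

$$|f(a+b)-f(a)|\le\epsilon f(|a|)+C_\epsilon f(|b|)$$

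for all real $a,b$. By (5), $A$ stays bounded, so along subsequences $u\to u_0$ uniformly. Taking $a=u$ and $b=h$ shows that $r\to f(u_0)$ in $L^1$. Thus $f(u_0)$ is a steady state without input, and quiescence gives $A\to0$.

Taking instead $a=h$ and $b=u$ gives $\int|r-f(h)|\le\epsilon F+C'_\epsilon A^{n_-}$. Since $A\le F+\int|r-f(h)|$ and $n_->1$, the last term can be absorbed. ∎

For constant $n$, it follows that as $c\to0$,

$$w(c)\to\frac{\int k(\sum_jh_j)^n}{\sum_j\int kh_j^n}.$$

This exceeds $1$ whenever two of the stimuli overlap on a set of positive measure. In a nondegenerate quiescent network, a family of overlapping stimuli with a sufficiently small ratio in (6) therefore passes from supralinear to sublinear summation.

### 3.4 Surround suppression and the summation field

Let $S$ consist of finitely many copies of $\mathbb T^d$, one for each cell type $i$, and let $k$ and $n$ be constant. Fix a continuous nonincreasing profile $p\ge0$, such as a Gaussian, with $p(0)=1$ and

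$$P=\int_{\mathbb R^d}p(|\xi|)^n\,d\xi<\infty.$$

As in ARM's Figure 1C, a stimulus of contrast $c$ and width $\sigma$ is $h(x,i)=c\,g_i\,p(|x|/\sigma)$, with $g_i\ge0$. Define

$$m=kc^n\sigma^d,\qquad\alpha=m/c=kc^{n-1}\sigma^d.$$

For narrow stimuli, $\alpha$ is ARM's parameter of the same name, up to a constant factor.

We record the central cell $(0,e)$ of an excitatory type with $g_e>0$. The network *facilitates* this cell if

$$\Phi=\sum_iW\big((0,e),(0,i)\big)\,g_i^n>0.$$

**Theorem 3.** *Suppose the network is feedback dominated and quiescent, and $\Phi>0$. There are constants $0<m_-<m_0<m_+$ with the following property for all large $c$. The central response in any steady state with $m=m_0$ exceeds the response in any steady state with $m\notin(m_-,m_+)$. Hence every optimal width satisfies*

$$\sigma_*\asymp c^{-n/d}.$$

*Moreover, as $c\to\infty$, the central cell of each type with $g_i>0$ responds with $(1+o(1))k(cg_i)^n$ at $m=m_0$, but with $o(c^n)$ at any fixed width.*

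*Proof.* The central response is $k[cg_e+u(0,e)]_+^n$, so it suffices to compare recurrent inputs. Take $c\ge1$.

If $m\to0$, then $\sigma\to0$, and Lemma 2 gives $u(0,e)=m(P\Phi+o(1))$. Choose $m_0$ so that

$$\tfrac12P\Phi\, m\le u(0,e)\le2P\Phi\, m\qquad\text{for }m\le m_0.$$

Then $m=m_0$ gives a larger response than any $m\le m_-=m_0/5$.

Next choose $0<\xi_0\le1/2$ with $p(\xi_0)\ge1/2$. Cells of type $e$ with $|x|\le\xi_0\min(\sigma,1)$ receive at least $cg_e/2$. By (2), either $\Theta\ge cg_e/4$ or $\Theta\ge\text{const}\cdot c^n\min(\sigma,1)^d$. Thus $\Theta\ge\delta\min(c,m)$. Theorem 2 now gives $u(0,e)<0$ when $c$ is large and $m$ exceeds a constant $m_+$.

At $m=m_0$, Eq. (5) bounds $u$ independently of $c$. At fixed $\sigma$, part 3 of Lemma 1 with $s=c$ gives $[v]_+=o(c)$. These facts prove the last assertion. ∎

No relation between the ranges of excitation and inhibition was needed beyond (3). ARM's reduction places the optimum at a fixed value of $\alpha$, which would give $\sigma_*\asymp c^{-(n-1)/d}$. The true optimum lies at $m\asymp1$.

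### 3.5 Finite and disordered networks

The law (5) also survives discretization and synaptic disorder.

**Proposition 1.** *Let $W$ be nondegenerate and fix $B'\ge B$. There are $C,\epsilon>0$ and a weak neighborhood of $dx$ with the following property. Replace $dx$ by any measure in that neighborhood, and $W$ by any kernel $W'$ with $|W'|\le B'$. Let $\eta$ be the $L^2$ operator norm of $W'-W$. Then (5), with $B'$ in place of $B$, holds for every steady state with $\eta\int r^2\le\epsilon A^2$.*

*Proof.* The lower bound is unchanged. If the upper bound fails, take a sequence of counterexamples whose measures tend to $dx$, with $\epsilon\to0$ and $A/(1+\Theta)\to\infty$.

The error $e=(W'-W)r$ satisfies $\int r|e|\le\epsilon A^2$ and $\|e\|_2=o(A)$. So for each $\delta>0$, the set $\{|e|>\delta A\}$ has measure $o(1)$ and carries activity $o(A)$. Discard it in the proof of Lemma 1. Each nonempty open set still has measure bounded below along the sequence, so parts 1 and 2 hold and contradict nondegeneracy. ∎

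In particular, the constants are uniform over large finite networks that sample $dx$. With disorder, the hypothesis asks that the active fraction of cells, measured by $A^2/\int r^2$, be large compared with $\eta$.

## 4 Reduction to a 2-Dimensional System

The constants in Section 3 do not decide what happens for just two stimuli. We settle this in the ring model by a reduction that is exact for narrow stimuli. Throughout this section, $K$ has nonnegative Fourier coefficients, as a periodized Gaussian does, and

$$D>0,\qquad\Omega_E<0,\qquad J_{EE}-\ell J_{II}<2\sqrt{\ell D}, \tag{8}$$

where

$$\lambda=\min\left(\frac{J_{IE}}{J_{EE}},\frac{g_I}{g_E}\right),\qquad\ell=\lambda^{n-1}.$$

The condition $\Omega_E<0$ is ARM's condition for supersaturation. Their Figures 2A and 2B use $n=2$, $g_E=g_I=1$, $J_{EE}=2.5$, $J_{EI}=1.3$, $J_{II}=1$, and $J_{IE}=2.4$ or $4.7$. Both satisfy (8): the last inequality reads $1.54<2\sqrt{0.5952}$ and $1.5<3.8$, respectively.

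### 4.1 The response is well defined

Diagonal stability criteria for Lipschitz neurons (Retnaraj et al., 2026) do not cover unbounded gains, so we argue directly.

**Lemma 3.** *Each stimulus has exactly one steady state. It is linearly stable if*

$$q=\tau_I/\tau_E\le\min\{1,\ \ell J_{II}^2/(J_{EI}J_{IE})\}.$$

*Proof.* Existence follows from Theorem 2. By (8), $\lambda>J_{II}/J_{EI}$, so $v_I\ge\lambda v_E$ for all nonnegative rates. Hence the gains satisfy $\phi_I\ge\ell\phi_E\ge0$. This remains true of gains averaged along the segment between two states.

A difference of two steady states ($z=0$), or an eigenfunction with eigenvalue $z/\tau_E$, therefore solves

$$(1+z)\rho_E=\phi_Ew_E,\qquad(1+qz)\rho_I=\phi_Iw_I,\qquad w=JK\rho.$$

We show that $\rho=0$ if $\operatorname{Re}z\ge0$. Write $\langle a,b\rangle=\int\bar a\,Kb$, a positive semidefinite form. If $\langle\rho_E,\rho_E\rangle=0$, then $K\rho_E=0$. Testing the second equation against $w_I$ gives $K\rho_I=0$, and hence $\rho=0$.

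Otherwise normalize $\langle\rho_E,\rho_E\rangle=1$ and put $\gamma=\langle\rho_E,\rho_I\rangle$. Define

$$\begin{aligned}b_1&=\textstyle\int\bar\rho_Ew_E=J_{EE}-J_{EI}\gamma,\\ b_2&=\textstyle\int\bar\rho_Ew_I=J_{IE}-J_{II}\gamma,\\ b_3&=\textstyle\int\bar\rho_Iw_I=J_{IE}\bar\gamma-J_{II}\langle\rho_I,\rho_I\rangle.\end{aligned}$$

The equations give $b_1=\xi(1+z)$ and $b_3=\eta(1+qz)$ with $\xi,\eta\ge0$. The Cauchy–Schwarz inequality with weight $\phi_E$ gives

$$\ell|b_2|^2\le\xi\eta\,|1+qz|^2.$$

Taking imaginary parts of $b_1$ and $b_3$,

$$\xi\eta(q\operatorname{Im}z)^2=qJ_{EI}J_{IE}(\operatorname{Im}\gamma)^2\le\ell(\operatorname{Im}b_2)^2.$$

Subtracting and using $q\le1$, we get $\ell(\operatorname{Re}b_2)^2\le\operatorname{Re}b_1\operatorname{Re}b_3$. For $z=0$, no condition on $q$ has been used.

Since $\langle\rho_I,\rho_I\rangle\ge|\gamma|^2$, we have $\operatorname{Re}b_3\le\operatorname{Re}\gamma\operatorname{Re}b_2$. Put $s=\operatorname{Re}b_1\ge0$. Then $J_{EI}\operatorname{Re}b_2=D+J_{II}s>0$ and $J_{EI}\operatorname{Re}\gamma=J_{EE}-s$. It follows that

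$$s^2-(J_{EE}-\ell J_{II})s+\ell D\le0,$$

contradicting (8).

Finally, $K$ is compact, so any spectrum of the linearization in $\operatorname{Re}z\ge0$ would consist of eigenvalues. ∎

### 4.2 Reduction

Fix $x_1\ne x_2$ and let $h_i(x)=c\,p(|x-x_i|/\sigma)$. We present either $h_1$ or $h_1+h_2$. Correspondingly, put $\pi=\delta_{x_1}$ or $\pi=\delta_{x_1}+\delta_{x_2}$, and let $\psi=K\pi(x_1)$. Adding the second stimulus strictly increases $\psi$.

For $t\le0$, define

$$G_X(t)=\int_{\mathbb R^d}[g_Xp(|\xi|)+t]_+^n\,d\xi.$$

The reduced system, for a vector $t=(t_E,t_I)\le0$ and a parameter $a\ge0$, is

$$t=aJy,\qquad y_E=G_E(t_E),\qquad y_I=\max\left\{G_I(t_I),\ \frac{J_{IE}}{J_{II}}y_E\right\}. \tag{9}$$

ARM's reduction corresponds to replacing $G_X(t)$ by $P[g_X+t]_+^n$ and deleting the second entry of the maximum. That entry accounts for inhibitory cells recruited by the recurrent input alone.

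**Lemma 4.** *Equation (9) has at most one solution for each $a$. It satisfies $(Jy)_E<0$, and $t_E$ is strictly decreasing in $a$.*

*Proof.* We have $(Jy)_I\le0$ and $y\ne0$, so $D>0$ gives $(Jy)_E<0$. The case $a=0$ is now immediate.

Take solutions at $a'\ge a>0$, let $\Delta$ denote primed minus unprimed quantities, and suppose $\Delta t_E\ge0$. We show that $a'=a$ and $t'=t$, which proves both claims.

Write $\Delta y_E=\phi\,\Delta t_E$, where $\phi$ is the average of $G_E'$ between the two values of $t_E$. From $J_{EI}t_I-J_{II}t_E=aDy_E$ we obtain

$$J_{EI}\Delta t_I=(J_{II}+a'D\phi)\Delta t_E+(a'-a)Dy_E\ge0. \tag{10}$$

Suppose $\Delta t_I>0$. Then $t_I<0$, so $y_I=G_I(t_I)$. Both solutions satisfy $t_I\ge\lambda t_E$, and $g_I\ge\lambda g_E$. Hence $G_I'\ge\ell G_E'$ along the segment joining them, and $\Delta y_I\ge\ell\phi\,\Delta t_I$. Substitute this and (10) into

$$\Delta t_E=a'(J_{EE}\Delta y_E-J_{EI}\Delta y_I)+(a'/a-1)t_E.$$

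With $s=a'\phi$, the result is

$$\big[1-(J_{EE}-\ell J_{II})s+\ell Ds^2\big]\Delta t_E\le(a'/a-1)t_E.$$

The bracket is positive by (8), and $t_E<0$. So $\Delta t_E=0$ and $a'=a$, whence $\Delta t_I=0$ by (10), a contradiction.

Thus $\Delta t_I=0$, and (10) gives $\Delta t_E=0$ and $(a'-a)y_E=0$. If $a'>a$, then $y_E=0$ and

$$t_I=-aJ_{II}G_I(t_I)=-a'J_{II}G_I(t_I).$$

This forces $t_I=0$ and $G_I(0)=0$, which is false. ∎

**Proposition 2 (exact reduction).** *Let $\sigma\to0$ and $m\to\infty$, with $\alpha\to\alpha_0\in[0,\infty)$. Then (9) has a solution at $a=\alpha_0\psi$, and*

$$u_X/m\to(Jy)_X\,K\pi\quad\text{uniformly}.$$

*Proof.* Since $\Theta=O(m)$, Lemma 1 applies with $s=m$. It gives subsequential limits $\mu$ and $V=JK\mu\le0$. For two stimuli, uniqueness makes the steady state symmetric under $x\mapsto x_1+x_2-x$.

Monotonicity and integrability of $p^n$ imply $p(t)=o(t^{-d/n})$. So outside any fixed neighborhood of its center,

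$$h_i=o(c\sigma^{d/n})=o(\min(c,m)). \tag{11}$$

Away from the centers, $\mu_X$ is therefore carried by $\{V_X=0\}$.

Near $x_1$, let $\tilde u_X$ be $u_X$ plus the input from the other stimulus, if present. For a small radius $R$,

$$\frac1m\int_{|x-x_1|<R}r_X\,dx=\int_{|\xi|<R/\sigma}\left[g_Xp(|\xi|)+\frac{\tilde u_X(x_1+\sigma\xi)}{c}\right]_+^n d\xi. \tag{12}$$

The fraction converges pointwise to $t_X=\alpha_0V_X(x_1)$. Fatou's lemma gives $\mu_X\{x_1\}\ge G_X(t_X)$. If $V_X(x_1)<0$, then $\tilde u_X$ is eventually negative on a small ball, and dominated convergence gives equality. Hence

$$\mu_X=G_X(t_X)\pi+\nu_X,\qquad\nu_X\ge0,\qquad\int V_X\,d\nu_X=0.$$

We cannot have $\mu=0$, because $G_X(0)>0$. Feedback dominance therefore gives $V_E<0$, so $\nu_E=0$. Put $z=J_{IE}G_E(t_E)-J_{II}G_I(t_I)$ and $\omega=z\pi-J_{II}\nu_I$, so that $V_I=K\omega$.

- If $z\le0$, then $0=\int V_I\,d\nu_I\le-J_{II}\int K\nu_I\,d\nu_I$. Since $K>0$, this gives $\nu_I=0$.
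- If $z>0$, then $\int K\omega\,d\omega=z\int V_I\,d\pi\le0$. Since $K$ is positive semidefinite, this gives $V_I=0$.

In both cases $V_I=\min(z,0)K\pi=(Jy)_IK\pi$, with $y$ defined from $t$ as in (9). Equation (4) then gives $V_E=(Jy)_EK\pi$. Evaluating at $x_1$ yields $t=aJy$. By Lemma 4, all subsequential limits agree. ∎

### 4.3 Conditions for normalization

Let $r^1,r^2,r^{12}$ be the responses to $h_1,h_2,h_1+h_2$.

**Theorem 4 (the transition).** *Under the assumptions of this section, there are constants $\sigma_0,m_-,m_+>0$ such that, for every $\sigma\le\sigma_0$:*

1. *If $J_{EE}g_E^n>J_{EI}g_I^n$ and $0<m\le m_-$, then $r^{12}>r^1+r^2$ at every cell.*
2. *If $m\ge m_+$, then at every excitatory cell either $r^{12}=0$ or $r^{12}<\max(r^1,r^2)$.*

The extra condition in part 1 holds in both of ARM's examples. Part 2 holds at every contrast above the threshold. It is stronger than sublinearity, since the pair evokes less than the better stimulus alone.

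*Proof.* For part 1, write $g^n=(g_E^n,g_I^n)$. The hypothesis and $D>0$ make both components of $Jg^n$ positive. The network is quiescent by Lemma 3. As $m\to0$, Lemma 2 gives

$$u_X^i=(Jg^n)_XKf(h_i)+o(m)\asymp m,\qquad u_X^{12}\ge u_X^1+u_X^2-o(m),$$

uniformly in space and in $\sigma\le\sigma_0$. Because $n>1$, for small $m$ we have $u_X^{12}>((u_X^1)^n+(u_X^2)^n)^{1/n}$. Minkowski's inequality then gives

$$\left(\frac{r_X^1+r_X^2}{k}\right)^{1/n}\le g_X(h_1+h_2)+\big((u_X^1)^n+(u_X^2)^n\big)^{1/n}<v_X^{12}.$$

If part 2 fails, there is a sequence with $\sigma\to0$ and $m\to\infty$, and excitatory cells at positions $x$ with $r^{12}>0$ and $r^{12}\ge\max(r^1,r^2)$. Pass to a subsequence on which $\alpha\to\alpha_0\in[0,\infty]$. By (7), these cells have $u^{12}_E\le-\delta\min(c,m)$. By (11), they must approach a stimulus center, say $x_1$.

Suppose $\alpha_0<\infty$. By Proposition 2, $u_E(x)/m$ tends to $\psi(Jy)_E$. This quantity is strictly decreasing in $\psi$. For $\alpha_0>0$ it equals $t_E(\alpha_0\psi)/\alpha_0$, and Lemma 4 applies. For $\alpha_0=0$ it is a fixed negative multiple of $\psi$. Since $h_2(x)=o(m)$, we eventually have $v_E^{12}(x)<v_E^1(x)$. As $v_E^{12}(x)>0$, this gives $r_E^{12}(x)<r_E^1(x)$, a contradiction.

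Suppose $\alpha_0=\infty$, and apply Lemma 1 to $r^{12}$ with $s=c$. We must have $V_I(x_1)\le-g_I$. Otherwise (12) and Fatou's lemma would give $A\ge\text{const}\cdot\alpha c$, contrary to (5). Hence $v_I^{12}(x)\le o(c)$.

On the other hand, the excitatory cell at $x$ is active, so $g_E(h_1+h_2)(x)\ge\delta c$. Since $\Omega_E<0$, Eq. (4) gives $v_I^{12}(x)\ge\delta'c$. This is again a contradiction. ∎

Proposition 2 also gives the size of the effect. Let $\psi_1<\psi_2$ be the values of $\psi$ for one and two stimuli. At fixed $\alpha>0$, as $\sigma\to0$,

$$\frac{r_E^{12}(x_1)}{r_E^1(x_1)+r_E^2(x_1)}\longrightarrow\left(\frac{[g_E+t_E(\alpha\psi_2)]_+}{g_E+t_E(\alpha\psi_1)}\right)^n<1,$$

provided the denominator on the right is positive.

In sum, ARM's parameter $\alpha$ controls the strength of normalization for narrow stimuli. Its onset occurs earlier, at $c\alpha\asymp1$.

## 5 Analysis of Stimuli of Fixed Width

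We now hold a continuous stimulus shape $h\ge0$ fixed in the ring model and let its contrast grow. We drop (8), assuming only that $D>0$ and that $K$ has strictly positive Fourier coefficients. Then $\|\mu\|_K^2=\int K\mu\,d\mu$ defines a norm on signed measures.

### 5.1 The strong-input limit

**Theorem 5.** *There is a unique measure $\nu\ge0$ satisfying*

$$K\nu\ge h,\qquad K\nu=h\ \text{on the support of }\nu. \tag{13}$$

*For any choice of steady states for $ch$, the measures $r_X\,dx/c$ converge weakly to $y_X\nu$ as $c\to\infty$. Here $y=(\Omega_E,\Omega_I)/D$ if $\Omega_E>0$, and $y=(0,g_I/J_{II})$ otherwise. For any two shapes and their sum,*

$$\|\nu_{12}\|_K^2+\|\nu_1+\nu_2-\nu_{12}\|_K^2\le\|\nu_1+\nu_2\|_K^2. \tag{14}$$

*So in this norm the limiting summation is either exactly linear or strictly sublinear.*

*Proof.* Theorem 2 and Lemma 1 give subsequential limits $\mu$ with

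$$Z_X=(JK\mu)_X+g_Xh\le0,\qquad\int Z_X\,d\mu_X=0.$$

If $\Omega_E\le0$, integrating the limit of the second identity in (4) against $\mu_E$ gives $D\|\mu_E\|_K^2\le0$. Thus $\mu_E=0$, and $J_{II}\mu_I/g_I$ solves (13).

If $\Omega_E>0$, then $D>0$ implies $\Omega_I>0$. The measure $\omega=\Omega_I\mu_E-\Omega_E\mu_I$ satisfies $K\omega=g_EZ_I-g_IZ_E$. Therefore

$$\|\omega\|_K^2=\Omega_Ig_E\int Z_I\,d\mu_E+\Omega_Eg_I\int Z_E\,d\mu_I\le0.$$

So $\mu_X=\Omega_X\nu/D$ for a single measure $\nu$. Then $Z_X=-g_X(K\nu-h)$, and $\nu$ solves (13).

Any two solutions of (13) obey

$$\|\nu-\nu'\|_K^2=-\int(K\nu'-h)\,d\nu-\int(K\nu-h)\,d\nu'\le0,$$

which proves uniqueness and convergence. Finally,

$$\|\nu_{12}\|_K^2=\int(h_1+h_2)\,d\nu_{12}\le\int K(\nu_1+\nu_2)\,d\nu_{12},$$

which is equivalent to (14). ∎

The last two steps are the standard argument for projection onto a convex cone. The preceding steps show that the $E$/$I$ network computes this projection, even though its recurrent excitation may be strong.

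### 5.2 Gaussian stimuli and the concentration of activity

Take $d=1$, and let $\Gamma_\sigma$ be the periodized Gaussian of width $\sigma$ with $\Gamma_\sigma(0)=1$. Jacobi's triple product gives

$$\Gamma_\sigma(x)=\prod_{j\ge1}\left(1-\frac{\sin^2\pi x}{\cosh^2((2j-1)\pi^2\sigma^2)}\right).$$

Thus $\Gamma_\sigma(x)$ increases strictly with $\sigma$ for $x\ne0$, and so does $\Gamma_\sigma''(0)$.

Let $K=\Gamma_\kappa$, $h_1=\Gamma_\sigma$ and $h_2=\Gamma_\sigma(\cdot-\frac12)$. If $\sigma\ge\kappa$, each $h_i$ is $K$ applied to a nonnegative measure, so the limiting summation is linear. If $\sigma<\kappa$, then $\nu_1=\delta_0$ and $\nu_2=\delta_{1/2}$. The identity

$$\Gamma_\sigma(x)+\Gamma_\sigma(x-\tfrac12)=(1+\Gamma_\sigma(\tfrac12))\,\Gamma_{2\sigma}(2x)$$

then shows that

$$\nu_{12}=w_\infty(\nu_1+\nu_2),\qquad w_\infty=\frac{1+\Gamma_\sigma(1/2)}{1+\Gamma_\kappa(1/2)}\in(\tfrac12,1).$$

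The limiting weight for total activity is therefore below $1$ exactly when the stimuli are narrower than the connections.

In that case activity concentrates at points, which changes the size of the net input.

**Proposition 3.** *In Theorem 5, suppose $K$ and $h$ are $C^2$. Suppose $K\nu-h$ has a finite nonempty set of zeros, each with positive definite Hessian and positive $\nu$-mass. Then, for each type with $y_X>0$,*

$$\max v_X\asymp c^{(d+2)/(d+2n)}.$$

*Proof.* The functions $v_X/c$ converge in $C^2$ to $-g_X(K\nu-h)$. Outside small fixed balls around the zeros, $v_X$ is eventually negative. Within each ball, $v_X$ has an interior maximum $M=o(c)$ at some point $x_c$, and $M-v_X\asymp c|x-x_c|^2$. The activity in the ball is $\asymp c$, so $M>0$ and $M^n(M/c)^{d/2}\asymp c$. ∎

The hypotheses hold for the Gaussian stimuli above when $\sigma<\kappa$. The exponent exceeds the value $1/n$ in ARM's expansion for a fixed finite set of units, and it approaches $1$ as $d$ grows.

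### 5.3 Comparison to the balanced network

The classical balanced state responds linearly to its input (van Vreeswijk & Sompolinsky, 1998). Rosenbaum and Doiron (2014) showed that a spatial version requires inputs broader than the recurrent connections, and that narrower inputs produce growing peaks. Ebsch and Rosenbaum (2018) related such local imbalance to suppression.

Strong coupling has also been connected to quadratic programming in networks with symmetric connectivity (Barrett et al., 2013), and to nonlinear "semi-balanced" equations in $E$/$I$ networks (Baker et al., 2020). The limiting conditions in Lemma 1 are a continuum form of those equations.

Theorem 5 proves convergence to such a limit, and its uniqueness, for the ring model. Theorems 1 and 2 bound the responses of general networks at finite input strength, without assuming that the limiting problem has a unique solution.

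## 6 Discussion

Normalization in supralinear networks does not depend on a specially chosen kernel. For generic continuous connectivity, steady-state activity follows the pool $\Theta(h)$, however the power varies between cells. In Dale networks, feedback dominance is exactly the condition under which this law also governs the recurrent input to each excitatory cell.

Under the further hypotheses of Theorem 3, the summation field shrinks with an exponent set by the single-cell power and the dimension. This prediction concerns the strength of the input to cortex, which is a nonlinear function of stimulus contrast. It also assumes that narrowing a stimulus does not reduce the input at its center.

Several questions remain open. Our results concern steady states, and we prove stability only locally, in Lemma 3. Its sufficient bound is about $0.31$ for ARM's first example, below the ratio $\tau_I/\tau_E=0.5$ used in their simulations. Does the normalization law hold for time averages of oscillating networks?

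The constants in Theorems 1–4 come from compactness. Explicit values would show how much of each asymptotic regime lies within the biological range. Theorem 4 also leaves open whether summation changes sign only once between $m_-$ and $m_+$, and what happens for unequal contrasts. Finally, continuity of the kernel excludes strictly local inhibition, for which the scaling laws may differ.
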